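# Probability Elicitation for Agents with Nearly Known Risk Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants an agent to report his belief truthfully. For a binary event, Lambert (2011) characterizes the compensation structures that achieve this for all first order, or all second order, stochastically monotone preferences. I show that his conditions remain necessary when the preference is almost known. The state space is arbitrary, and the possible beliefs form any convex set. Incentive compatibility is needed on just one of three classes:

1. the monotone preferences uniformly within $\varepsilon$ of a monotone preference that is expected utility or uniformly continuous in total variation;
2. for the first order conditions, the rank-dependent preferences whose bounded utility and probability weighting are each within $\varepsilon$ of given continuous ones;
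3. for bounded payoffs, a single Baire-generic continuous monotone preference, taken over an arbitrarily short interval of wealth levels.

No finite class of continuous preferences suffices. Around risk neutrality, with bounded payoffs, I determine exactly which concave bounds on the principal's error relax the first order conditions.

## 1 Introduction

Consider a principal who pays an agent for a probability forecast. If she knows his utility function, she can adjust a proper scoring rule to it (Winkler and Murphy, 1970). If she does not, she can pay in lottery tickets, as in Allen (1987), Karni (2009), Hossain and Okui (2013) and Schlag and van der Weele (2013). Lambert (2011) describes all her options in the second situation, for a binary event. Every agent who prefers more money is truthful if and only if, for each $x$, the probability of being paid more than $x$ is a proper scoring rule. For risk-averse agents, minus the expected shortfall below $x$ takes the place of this probability.

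A principal usually stands between these extremes. She may have measured the agent's risk attitude, as in Offerman et al. (2009), but only with finite precision. Lambert's proof of necessity uses extreme agents, such as those whose utility is nearly a step function, and a rough measurement would rule them out. One would therefore expect better measurements to make more compensation structures available. This paper shows that, for several natural kinds of measurement, they do not.

I allow any state space and any convex set of beliefs. The agent reports only his belief, and payments may depend on the report in an arbitrary way. Theorem 1 derives Lambert's conditions, of either order, from incentive compatibility on an arbitrarily small uniform neighborhood of one monotone preference. That preference must be expected utility or uniformly continuous in total variation. Theorem 2 derives the first order conditions from a neighborhood within rank-dependent utility, with bounded utility. Theorem 3 assumes bounded payoffs and derives the conditions of either order from one generic continuous preference, known exactly, when the agent's wealth is slightly uncertain.

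I also locate the limits of these results. Uncertainty about utility alone, or about probability weighting alone, need not suffice, and a finite class of continuous preferences never does. Theorem 4 treats payoffs in $[0,1]$ and agents whose departure from risk neutrality obeys a concave modulus of continuity. Only the slope of the modulus at zero matters. As that slope goes from zero to one, the characterization moves from ordinary properness to Lambert's first order condition.

The argument rests on small lies. Similar agents agree on many comparisons that stochastic dominance leaves open. But under an incentive compatible structure a small lie costs little, and between lotteries of nearly equal value these agents agree only when one dominates the other. The truth must therefore dominate every small lie. Dominance is linear in the belief, so these constraints can be added along a segment of beliefs.

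The last step is the method by which Carroll (2012) passes from local to global incentive constraints, and I use a version with an error term. Lopomo, Rigotti and Shannon (2009) and Jehiel, Meyer-ter-Vehn and Moldovanu (2012) find that robustness to small perturbations of beliefs is already very demanding in mechanism design. Here the perturbation concerns risk preferences. Zhang et al. (2025) adopt stochastic dominance as a design requirement in peer prediction. Liu and Saona (2026) classify the deterministic binary rules that are proper for every degree of constant absolute risk aversion. Theorem 5 gives an inequality behind that classification which, for bounded payoffs, needs only an interval of coefficients and allows random payments and any state space.

Section 2 sets up the model. Section 3 states the characterizations, and Section 4 applies them to common payment methods. The proofs are in the Appendix.

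## 2 Setup

The state $\omega$ lies in a measurable space $\Omega$. The agent's belief lies in a convex set $\mathcal P$ of probability measures on $\Omega$. In the *binary case*, $\Omega=\{0,1\}$ and $\mathcal P$ is identified with $[0,1]$.

### 2.1 Proper Scoring Rules

A scoring rule assigns a score $S(q,\omega)$ to each report $q\in\mathcal P$ and state $\omega$. It is *proper* if
$$\int S(q,\omega)\,dp(\omega)\le\int S(p,\omega)\,dp(\omega)\qquad\text{for all }p,q\in\mathcal P.$$
See Savage (1971) and Gneiting and Raftery (2007) for the general theory.

### 2.2 Preferences

Payoffs lie in a closed interval $X\subseteq\mathbb R$, and a lottery is a Borel probability measure on $X$. A *preference* is a real function $V$ on a convex set $\mathcal L$ of lotteries. When $X$ is bounded, $\mathcal L$ contains all lotteries, and continuity refers to weak convergence. Write
$$\bar F(x)=F((x,\infty)),\qquad \langle u,F\rangle=\int u\,dF,\qquad \|F-F'\|=\sup_B|F(B)-F'(B)|,$$
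and let $m(F)$ be the mean of $F$.

Let $e^1_x(z)=\mathbf 1\{z>x\}$ and $e^2_x(z)=\min\{z-x,0\}$. For $k\in\{1,2\}$, stochastic dominance of order $k$ is defined by
$$F\succeq_kF'\iff\langle e_x^k,F\rangle\ge\langle e_x^k,F'\rangle\quad\text{for all }x\in\mathbb R.$$
When $k=2$, the members of $\mathcal L$ are assumed to have finite means. A preference is *$k$-monotone* if $V(F)>V(F')$ whenever $F\succeq_kF'$ and $F\ne F'$. Every 2-monotone preference is 1-monotone.

A preference is *regular* if it is uniformly continuous for $\|\cdot\|$ or has the expected utility form $\langle u,\cdot\rangle$. When $X$ is bounded, every continuous preference is regular. Indeed, $\mathcal L$ is then compact in the Prokhorov metric, which is at most $\|\cdot\|$.

### 2.3 Compensation Structures

A compensation structure $\Phi$ assigns a lottery $\Phi(q,\omega)$ to each report and state, measurably in the state. No regularity in the report is assumed. An agent who believes $p$ and reports $q$ faces the lottery
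$$G_p^q=\int\Phi(q,\omega)\,dp(\omega),$$
which is required to lie in $\mathcal L$. The structure is *incentive compatible* for a class of preferences if $V(G_p^p)\ge V(G_p^q)$ for every $V$ in the class and all $p,q\in\mathcal P$. It is *strictly* incentive compatible if the inequality is strict for $q\neq p$.

Call $\Phi$ *$k$-proper* if, for every $x$,
$$S_x^k(q,\omega)=\langle e_x^k,\Phi(q,\omega)\rangle$$
is a proper scoring rule. Equivalently, $G_p^p\succeq_kG_p^q$ for all $p,q$. Theorems 1 and 2 of Lambert (2011) state that, in the binary case, $\Phi$ is incentive compatible for the class of *all* $k$-monotone preferences if and only if it is $k$-proper.

## 3 Incentive Compatible Compensation Structures

Suppose first that the principal has an estimate $V_0$ of the preference. Let $\mathcal N_k(V_0,\varepsilon)$ be the class of $k$-monotone preferences $V$ with $\sup|V-V_0|\le\varepsilon$.

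**Theorem 1.** *Let $k\in\{1,2\}$, let $V_0$ be regular and $k$-monotone, and let $\varepsilon>0$. A compensation structure $\Phi$ is incentive compatible for $\mathcal N_k(V_0,\varepsilon)$ if and only if it is $k$-proper. It is strictly incentive compatible if and only if, in addition, $G_p^p\ne G_p^q$ whenever $p\ne q$.*

*Moreover, if $\Phi$ is not $k$-proper, then*
$$\sup_{V\in\mathcal N_k(V_0,\varepsilon)}\ \sup_{p,q}\ \big[V(G_p^q)-V(G_p^p)\big]\ \ge\ 2\varepsilon,\tag{1}$$
*with equality when $\Phi$ is incentive compatible for $V_0$.*

Thus the largest gain from lying, in units of $V$, is either zero or at least $2\varepsilon$. A structure that is not $k$-proper cannot improve on the bound obtained by tailoring payments to $V_0$ and ignoring the error. The criterion for strictness applies equally to Theorems 2 and 3 below.

When $X$ is bounded and $V_0$ is continuous, the proof uses only continuous preferences. Two consequences follow that do not depend on the units of $V$. First, suppose the principal observes finitely many strict choices consistent with $V_0$. All preferences close enough to $V_0$ make the same choices, so the data make no new structure incentive compatible. Second, if $V_0$ is a certainty equivalent, the continuous members of $\mathcal N_k(V_0,\varepsilon)$ have certainty equivalents within $2\varepsilon$ of it. Knowing the certainty equivalent of *every* lottery to within a cent therefore makes no new structure incentive compatible either.

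Neither hypothesis can simply be dropped. If $\mathcal P$ had only two elements, strict incentives for $V_0$ would survive small perturbations. As for regularity, take the binary case with $X=[0,1]$ and
$$V_0(F)=m(F)+2\cdot\mathbf 1\{\bar F(1/2)\ge1/2\}.$$
Pay $3\omega/4$ after reports $q\ge1/2$, and pay $1/2$ otherwise. A report on the wrong side of $1/2$ costs more than $1/8$. The structure is thus incentive compatible for $\mathcal N_1(V_0,1/16)$, yet $S^1_{1/2}$ is not proper.

The class in Theorem 1 places no restriction on functional form. The next result keeps the agent within rank-dependent utility (Quiggin, 1982):
$$V_{u,w}(F)=\int_Xw(\bar F(x))\,du(x).$$
The utility $u:X\to[0,1]$ and the weighting $w:[0,1]\to[0,1]$ are continuous and strictly increasing, each with infimum 0 and supremum 1. Their curvature is unrestricted.

**Theorem 2.** *Fix such a pair $(u_0,w_0)$ and $\varepsilon>0$. A compensation structure is incentive compatible for*
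$$\{V_{u,w}:\ \sup|u-u_0|\le\varepsilon,\ \ \sup|w-w_0|\le\varepsilon\}$$
*if and only if it is 1-proper.*

Both classes so far are infinite dimensional. For most preferences, in the sense of Baire category, one unknown number is enough. Let $X=[0,1]$, and let the agent have wealth $y\in[0,1]$. He values a payoff lottery $F$ at $V(F+y)$, where $F+y$ is the translate of $F$ by $y$. Let $\mathcal M_k$ be the space of continuous $k$-monotone preferences over lotteries on $[0,2]$, with the supremum norm.

**Theorem 3.** *Let $X=[0,1]$ and $k\in\{1,2\}$. There is a dense $G_\delta$ set $\mathcal G\subseteq\mathcal M_k$, independent of $\Omega$ and $\mathcal P$, with the following property. For every $V\in\mathcal G$ and every nondegenerate interval $J\subseteq[0,1]$, a compensation structure is incentive compatible for*
$$\{F\mapsto V(F+y):y\in J\}$$
*if and only if it is $k$-proper.*

Some exceptions are unavoidable, since wealth is irrelevant to a risk-neutral agent. By continuity, the rational wealth levels in $J$ suffice, so the class can be taken countable. The next result shows that it cannot be taken finite, and that Theorem 2 needs both sources of uncertainty at once.

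**Proposition 1.** *Consider the binary case with $X=[0,1]$.*

*(a) For every finite class of continuous $k$-monotone preferences, some structure is strictly incentive compatible for the class and is not $k$-proper.*

*(b) For small $\varepsilon>0$, some structure that is not 1-proper is strictly incentive compatible for all $V_{u,\mathrm{id}}$ and all $V_{\mathrm{id},w}$ with $u$ and $w$ uniformly within $\varepsilon$ of the identity.*

Lambert observes that his characterization is unchanged if only expected utility maximizers are considered. Part (b) shows that this is no longer so for small classes.

What information does help the principal? Around risk neutrality the question has an exact answer. Let $X=[0,1]$ and $d(F,F')=\int_0^1|\bar F-\bar F'|\,dx$. Let $\kappa:[0,1]\to[0,\infty)$ be concave and nondecreasing, with $\kappa(0)=0$. Denote by $\mathcal C_\kappa$ the class of 1-monotone preferences such that
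$$\big|V(F)-V(F')-m(F)+m(F')\big|\le\kappa(d(F,F'))\qquad\text{for all }F,F'.$$

**Theorem 4.** *Let $X=[0,1]$, let $\kappa$ be as above, and put $\lambda=\min\{1,\lim_{t\downarrow0}\kappa(t)/t\}$. A compensation structure is incentive compatible for $\mathcal C_\kappa$ if and only if*
$$(1-\lambda)\int_0^1S^1_x\,dx+2\lambda\int_BS^1_x\,dx\tag{2}$$
*is a proper scoring rule for every Borel set $B\subseteq[0,1]$. For $\lambda=1$ this is 1-properness. For $\lambda<1$ it is strictly weaker, already in the binary case.*

At $\lambda=0$, only the expected payment must be proper. For $0<\lambda<1$, the truth must dominate each lie in the sense of almost stochastic dominance (Leshno and Levy, 2002). A Hölder bound $\kappa(t)=\varepsilon t^\alpha$ with $0<\alpha<1$ gives $\lambda=1$, however small $\varepsilon>0$ is. In this family, the principal's information is useful exactly when it bounds the relative error in *marginal* values strictly below one.

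## 4 Implications for Common Methods

The applications rest on one inequality. Call a set $\mathcal U$ of continuous utilities, integrable under all lotteries in $\mathcal L$, *separating* if every compactly supported continuous function on $X$ is a uniform limit of linear combinations of $\mathcal U\cup\{1\}$.

**Theorem 5.** *Suppose that $\langle u,G_p^q\rangle\le\langle u,G_p^p\rangle$ for all $p,q\in\mathcal P$ and all $u$ in a separating set. Then, for all $p,q\in\mathcal P$ and $c\in(0,1)$,*
$$p\ge cq\quad\Longrightarrow\quad G_p^p\ge cG_q^q,\tag{3}$$
*both inequalities being between measures. The hypothesis holds in each of these cases:*

*(i) $\Phi$ is 1-proper or 2-proper;*

*(ii) $X$ is bounded, and $\Phi$ is incentive compatible for the utilities $-e^{-\theta z}$ with $\theta$ in a nondegenerate interval of positive numbers.*

Case (i) covers every class in Theorems 1–3. For the rest of this section, assume (i) or (ii).

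### 4.1 Deterministic Payoffs

Let $\Omega$ have $n\ge2$ elements, and let $\mathcal P$ contain all beliefs. By (3), the lotteries $G_p^p$ and $G_q^q$ have the same null sets whenever $p$ and $q$ have full support. Such reports can change the odds of the prizes, but not the prizes themselves.

A deterministic structure therefore uses at most $n$ prizes, and at most $n^n$ payoff vectors, over all reports of full support. It cannot be strictly incentive compatible. For $n=2$, on interior reports it either ignores the report or places a fixed bet on the likelier state. Lambert (2011, Theorem 3) reaches this conclusion using all monotone preferences. Liu and Saona (2026, Theorem 3.3) reach it using all $\theta>0$, and they also describe the boundary reports.

### 4.2 Binary Payoffs

Keep the same finite state space. Suppose that one report of full support involves exactly two prizes across all states. Then every report of full support involves those two prizes, and on these reports the probability of the larger prize is a proper scoring rule. Lambert's Theorem 4 obtains fixed prizes for continuous structures with two payoffs in each state. Inequality (3) shows that the set of prizes is fixed across reports of full support without continuity, and for any finite number of prizes.

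### 4.3 Reports of a Mean

Let $\Omega=X=\mathbb R$, and let $\mathcal P$ consist of the finitely supported beliefs. Quadratic loss elicits the mean from a risk-neutral agent. By Theorem 1 and the following corollary, no request for the mean alone gives strict incentives throughout a neighborhood $\mathcal N_k(m,\varepsilon)$, even with unbounded random payments.

**Corollary 1.** *In this setting, if $\Phi$ is $k$-proper and depends on the report only through its mean, then $G_p^q=G_p^p$ for all $p,q$.*

## Appendix

### Preliminary Lemmas

Fix $p,q\in\mathcal P$ and an integer $N\ge1$. For $0\le i,j\le N$, put
$$p_i=p+\tfrac iN(q-p),\qquad G_i^j=G_{p_i}^{p_j}.$$
Call $i$ and $j$ *neighbors* if $|i-j|=1$. For a fixed report the lottery is affine in the belief, so $\|G_i^l-G_j^l\|\le1/N$ for neighbors $i,j$ and every $l$.

The case $\gamma=0$ of the first lemma is the summation argument of Carroll (2012).

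**Lemma 1.** *Let $u$ be integrable under every lottery in $\mathcal L$. If $\langle u,G_i^j-G_i^i\rangle\le\gamma$ for all neighbors, then $\langle u,G_p^q-G_p^p\rangle\le N^2\gamma$.*

*Proof.* Fix $i<N$. The function $g(l)=\langle u,G_l^{i+1}-G_l^i\rangle$ is affine in $l$, with $g(i)\le\gamma$ and $g(i+1)\ge-\gamma$. Hence
$$g(0)=(i+1)g(i)-i\,g(i+1)\le(2i+1)\gamma.$$
Sum over $i=0,\dots,N-1$. ∎

**Lemma 2.** *Let $U:\mathcal L\to\mathbb R$.*

*(a) Suppose that $|U(F)-U(F')|\le\delta$ whenever $\|F-F'\|\le1/N$, and that $U(G_i^j)\le U(G_i^i)+\delta$ for all neighbors. Then $U(G_i^i)-U(G_i^j)\le3\delta$ for all neighbors.*

*(b) Suppose that $U$ is expected utility and $\Phi$ is incentive compatible for $U$. Then $U(G_i^i)-U(G_i^j)\le C/N$ for all neighbors, where $C$ does not depend on $N$.*

*Proof.* For (a),
$$U(G_i^i)\le U(G_j^i)+\delta\le U(G_j^j)+2\delta\le U(G_i^j)+3\delta.$$
For (b), let $\ell_{i,j}=U(G_i^i)-U(G_i^j)\ge0$ and $s_j=U(G_N^j)-U(G_0^j)$. Linearity gives $\ell_{i,i+1}+\ell_{i+1,i}=(s_{i+1}-s_i)/N$. The losses between neighbors thus sum to $(s_N-s_0)/N$. The numbers $s_N$ and $s_0$ involve only the beliefs and reports $p$ and $q$, so they do not depend on $N$. ∎

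**Lemma 3.** *Let $V_0$ be regular and $k$-monotone, and let $\delta>0$. Suppose that for all $p,q$, either $G_p^p\succeq_kG_p^q$ or $V_0(G_p^p)-V_0(G_p^q)\ge\delta$. Then $\Phi$ is $k$-proper.*

*Proof.* Both alternatives give $V_0(G_p^p)\ge V_0(G_p^q)$. Fix $p,q$. For large $N$ we have $V_0(G_i^i)-V_0(G_i^j)<\delta$ for all neighbors, by Lemma 2(a) applied with $\delta/4$ or by Lemma 2(b). The second alternative is excluded, so $G_i^i\succeq_kG_i^j$. Apply Lemma 1 with $\gamma=0$ to each $e_x^k$. ∎

I also use the following observation. If $F\not\succeq_1F'$, right continuity gives $x<x'$ with
$$\bar F(x)<\bar F'(x').\tag{4}$$
Both points lie in $X$, because $\bar F(x)<1$ and $\bar F'(x')>0$. The *ramp* on an interval $[a,b]$ is the function equal to 0 below $a$, equal to 1 above $b$, and linear in between.

### Proof of Theorem 1

If $\Phi$ is $k$-proper, every $k$-monotone agent weakly prefers $G_p^p$ to $G_p^q$, and does so strictly exactly when the two differ. This gives sufficiency and the criterion for strictness, here and in Theorems 2 and 3. Necessity will follow from (1).

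Suppose the supremum in (1) equals $2\varepsilon-\delta$ with $\delta>0$. Take $F=G_p^p$ and $F'=G_p^q$ such that $F\not\succeq_kF'$. There is a function $u$ with $\langle u,F\rangle<\langle u,F'\rangle$. For $k=1$, take the ramp on the interval $[x,x']$ of (4). For $k=2$, take a suitable $e_x^2$.

Choose a smooth nondecreasing $h:\mathbb R\to[-\varepsilon,\varepsilon]$ with $h(\langle u,F\rangle)=-\varepsilon$ and $h(\langle u,F'\rangle)=\varepsilon$. Then $V=V_0+h(\langle u,\cdot\rangle)$ belongs to $\mathcal N_k(V_0,\varepsilon)$, and so
$$V_0(F')-V_0(F)+2\varepsilon=V(F')-V(F)\le2\varepsilon-\delta.$$
Thus $V_0(F)-V_0(F')\ge\delta$. By Lemma 3, $\Phi$ is $k$-proper. This proves (1).

If $\Phi$ is incentive compatible for $V_0$, the bound $|V-V_0|\le\varepsilon$ shows that the supremum is at most $2\varepsilon$. ∎

### Proof of Theorem 2

We may assume $\varepsilon<1$. Every $V_{u,w}$ is 1-monotone, since distinct survival functions differ on a subinterval of $X$. The preference $V_0=V_{u_0,w_0}$ is regular, since $w_0$ is uniformly continuous and $du_0$ has mass one.

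Suppose that $\Phi$ is incentive compatible for the class, and take $F=G_p^p$ and $F'=G_p^q$ with $F\not\succeq_1F'$. Choose $x<x'$ as in (4). Let $u_1$ be the ramp on $[x,x']$, and let $w_1$ be the ramp on $[\bar F(x),\bar F'(x')]$. Consider the bilinear form
$$D(u,w)=\int_X\big[w(\bar F'(z))-w(\bar F(z))\big]\,du(z).$$

For $z\in[x,x']$ we have $\bar F(z)\le\bar F(x)<\bar F'(x')\le\bar F'(z)$. Hence $D(u_1,w_1)=1$ and $D(u_1,w_0)\ge0$. Next, $w_1(\bar F'(z))=1$ for $z\le x'$, and $w_1(\bar F(z))=0$ for $z\ge x$. Every $z$ falls in one of these ranges, so $D(u_0,w_1)\ge0$.

The pair $u=(1-\varepsilon)u_0+\varepsilon u_1$ and $w=(1-\varepsilon)w_0+\varepsilon w_1$ defines a member of the class. Therefore
$$0\ge D(u,w)\ge(1-\varepsilon)^2\big[V_0(F')-V_0(F)\big]+\varepsilon^2.$$
It follows that $V_0(F)-V_0(F')\ge\varepsilon^2$, and Lemma 3 applies. ∎

### Proof of Theorem 3

The proof approximates any preference by a staircase. On each step, ties are broken by a polynomial utility, and variation in wealth moves lotteries across the steps.

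**Step 1: the Baire space.** Let $\overline{\mathcal M}_k$ be the complete metric space of continuous functions on lotteries over $[0,2]$ that are weakly increasing for $\succeq_k$. Its subset $\mathcal M_k$ is dense: add a small multiple of the expectation of $-(3-z)^2$. It is also a $G_\delta$. Indeed, the pairs $F\succeq_kF'$ at Prokhorov distance at least $1/n$ form a compact set, and strict preference on that set is an open condition.

Consider the continuous nondecreasing functions from $[0,2]$ to $[0,1]$, required to be concave if $k=2$. Bernstein approximation preserves these properties, so this set has a countable dense subset $\mathcal Q$ of polynomials.

Fix $u\in\mathcal Q$, a nondegenerate closed interval $J\subseteq[0,1]$ with rational endpoints, and a rational $\eta>0$. Put $u_J(z)=\int_Ju(z+y)\,dy$. Call $V\in\overline{\mathcal M}_k$ *good* if every structure, on any $(\Omega,\mathcal P)$, that is incentive compatible for $V$ at all wealth levels in $J$ satisfies
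$$\langle u_J,G_p^q-G_p^p\rangle\le\eta\qquad\text{for all }p,q.\tag{5}$$
Steps 2–4 show that the good functions contain a dense open set.

**Step 2: a fact about polynomials.** By equivalence of norms in finite dimension, there is $C$ such that $\sup_J|\pi|\le C\int_J|\pi|$ for all polynomials $\pi$ of degree at most $\deg u$. Let $\delta=1/(10C)$. Then a set of measure at most $5\delta$ carries at most half of $\int_J|\pi|$. Consequently, if $\gamma\ge0$ and $\pi\le\gamma$ on $J$ outside such a set,
$$\int_J\pi=2\int_J\pi^+-\int_J|\pi|\le2\gamma.\tag{6}$$

**Step 3: the staircase.** Take any $V_1\in\overline{\mathcal M}_k$ and $\rho>0$, and let $A=V_1/\rho+m$. For $y'>y$,
$$A(F+y')-A(F+y)\ge y'-y.$$
Let $K$ be the number of integers within distance 1 of the range of $A$, which is a compact interval. For $0<t<1/2$, the set
$$B_t(F)=\{y\in J:\operatorname{dist}(A(F+y),\mathbb Z)\le t\}$$
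then has measure at most $2Kt$. Define
$$U(F)=\int_J\lfloor A(F+y)\rfloor\,dy.$$

Suppose $|A(F+y)-A(F'+y)|\le t$ for all $y$. The integrands for $F$ and $F'$ then agree outside $B_t(F)$ and differ by at most one on it, so $|U(F)-U(F')|\le2Kt$. Now $A$ is uniformly continuous for $\|\cdot\|$, and translation preserves this distance. Hence $U$ is uniformly continuous. Fix $N$ such that $\|F-F'\|\le1/N$ implies $|U(F)-U(F')|\le\delta$.

Set
$$\tau=\min\Big\{\frac14,\frac{\delta}{4K^2}\Big\},\qquad\zeta=\min\Big\{\frac15,\frac{\eta}{8N^2}\Big\}.$$
Let $\phi$ be continuous and nondecreasing, with $\phi(a)=\lfloor a\rfloor$ whenever $\operatorname{dist}(a,\mathbb Z)>\tau$. Then $|\phi(a)-a|\le2$. The function
$$V^*=\rho\big[\phi(A)+\tfrac12\langle u,\cdot\rangle\big]$$
lies in $\overline{\mathcal M}_k$ and is within $5\rho$ of $V_1$.

**Step 4: every $V\in\overline{\mathcal M}_k$ within $\rho\zeta$ of $V^*$ is good.** Suppose $V(F+y)\ge V(F'+y)$ for all $y\in J$. Put $B=B_\tau(F)\cup B_\tau(F')$ and
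$$D(y)=\lfloor A(F+y)\rfloor-\lfloor A(F'+y)\rfloor,\qquad\pi(y)=\langle u,F'+y\rangle-\langle u,F+y\rangle.$$
The function $\pi$ is a polynomial of degree at most $\deg u$, with $|\pi|\le1$ on $J$. Since $|D|\le K$, both the measure of $B$ and $\int_B|D|$ are at most $4K^2\tau\le\delta$.

For $y\in J\setminus B$, the inequality $V^*(F+y)-V^*(F'+y)\ge-2\rho\zeta$ gives
$$D(y)\ge\tfrac12\pi(y)-2\zeta>-1.\tag{7}$$
As $D$ is integer valued, $D\ge0$ on $J\setminus B$. Therefore
$$U(F)-U(F')=\int_JD\ge-\delta.\tag{8}$$

Suppose in addition that $U(F)-U(F')\le3\delta$. Then $\int_{J\setminus B}D\le4\delta$, so $\{y\in J\setminus B:D(y)\ge1\}$ has measure at most $4\delta$. Outside the union of this set and $B$, we have $D=0$, and (7) gives $\pi\le4\zeta$. By (6),
$$\langle u_J,F'-F\rangle=\int_J\pi\le8\zeta.\tag{9}$$

Now let $\Phi$ be incentive compatible for $V$ at all wealth levels in $J$. Fix $p,q$, and apply the above to $F=G_i^i$ and $F'=G_i^j$ for neighbors $i,j$. By (8), Lemma 2(a) applies and gives $U(G_i^i)-U(G_i^j)\le3\delta$. Thus (9) holds for all neighbors. Lemma 1 yields (5), because $8\zeta N^2\le\eta$. Since $V_1$ and $\rho$ were arbitrary, the good functions have dense interior.

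**Step 5: conclusion.** Let $\mathcal G$ be the intersection of $\mathcal M_k$ with these countably many interiors, one for each $(u,J,\eta)$. By Baire's theorem, it is a dense $G_\delta$.

Take $V\in\mathcal G$, and let $\Phi$ be incentive compatible on an interval of wealth levels with interior point $y$. Apply (5) to rational subintervals containing $y$. Let $\eta\to0$, divide by the length of the subinterval, and shrink it to $y$. This gives
$$\langle u,G_p^q+y\rangle\le\langle u,G_p^p+y\rangle\qquad\text{for all }u\in\mathcal Q.$$
By density and affine rescaling, the same holds for all continuous nondecreasing $u$, concave if $k=2$. Hence $G_p^p+y\succeq_kG_p^q+y$, and $\Phi$ is $k$-proper. ∎

### Proof of Proposition 1

Let $z(p,q)=p(1-p)+(p-q)^2$, the expectation of $(\omega-q)^2$ under $p$.

(a) Let the class be $\{V_1,\dots,V_n\}$. Let $\beta_z$ be the lottery that pays 0 with probability $z$ and 1 otherwise. The lotteries on $n+2$ fixed prizes contain an $n$-sphere. By the Borsuk–Ulam theorem, no continuous map from this sphere to $\mathbb R^n$ is injective. So there are $F\ne F'$ with
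$$V_i(\tfrac12F+\tfrac12\beta_{1/4})=V_i(\tfrac12F'+\tfrac12\beta_{1/4})\qquad\text{for all }i.$$
Put $F_q=F$ for $q<1/2$ and $F_q=F'$ otherwise. Let $\Phi(q,\omega)=\frac12F_q+\frac12\beta_{(\omega-q)^2}$, so that $G_p^q=\frac12F_q+\frac12\beta_{z(p,q)}$.

If $q\ne p$ and $F_q=F_p$, the truth strictly dominates the lie. If $F_q\ne F_p$, then $z(p,q)\ge1/4\ge z(p,p)$, with at least one inequality strict. Hence
$$V_i(G_p^q)\le V_i(\tfrac12F_q+\tfrac12\beta_{1/4})=V_i(\tfrac12F_p+\tfrac12\beta_{1/4})\le V_i(G_p^p),$$
again with one inequality strict. So $\Phi$ is strictly incentive compatible.

Suppose $\Phi$ were $k$-proper. Taking $p=1/2$ and $q\uparrow1/2$ gives $F'\succeq_kF$. Taking $q=1/2$ and $p\uparrow1/2$ gives $F\succeq_kF'$. Then $F=F'$, a contradiction.

(b) Choose a smooth $g$ on $[0,1]$ that is negative somewhere and satisfies $g(0)=g(1)=0$, $|g'|\le1/2$ and $\int g>0$. For $z\in[0,1]$, let $H_z$ have survival function $1-x-zg(x)$ on $[0,1]$. Define
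$$\Phi(q,\omega)=H_{(\omega-q)^2},\qquad\text{so that}\qquad G_p^q=H_{z(p,q)}.\tag{10}$$
The rule $S_x^1$ is not proper where $g(x)<0$. It remains to show that each preference in the class is strictly decreasing along $z\mapsto H_z$.

Let $Q_z$ be the inverse of $\bar H_z$, and let $g_z=-\partial_zQ_z$. The function $(z,v)\mapsto g_z(v)$ is smooth on $[0,1]^2$. By Fubini's theorem, $V_{\mathrm{id},w}(H_z)=\int Q_z\,dw$. Therefore
$$\frac d{dz}V_{u,\mathrm{id}}(H_z)=-\int g\,du,\qquad\frac d{dz}V_{\mathrm{id},w}(H_z)=-\int g_z\,dw.$$
Both derivatives equal $-\int g<0$ when $u=w=\mathrm{id}$. Integration by parts shows that they differ from this value by at most $\varepsilon\sup|g'|$ and $\varepsilon\sup_{z,v}|g_z'(v)|$, respectively. For small $\varepsilon$ both remain negative. ∎

### Proof of Theorem 4

Fix $p,q$, and let $\Delta=\bar G_p^p-\bar G_p^q$. The advantage of the truth under the rule (2) is $(1-\lambda)\int\Delta+2\lambda\int_B\Delta$. It is smallest for $B=\{\Delta<0\}$, where it equals $\int\Delta-\lambda\int|\Delta|$. The condition of the theorem is thus equivalent to
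$$m(G_p^p)-m(G_p^q)\ge\lambda\,d(G_p^p,G_p^q)\qquad\text{for all }p,q.\tag{11}$$

*Sufficiency.* If $\lambda=1$, (11) says that $\Delta\ge0$ almost everywhere. By right continuity this is 1-properness, which implies incentive compatibility. If $\lambda<1$, concavity gives $\kappa(t)\le\lambda t$, and (11) again implies incentive compatibility for $\mathcal C_\kappa$.

*Necessity.* Since $m\in\mathcal C_\kappa$, the structure is incentive compatible for $m$. This settles $\lambda=0$. Otherwise, take $0<\lambda'<\lambda$. We have $\kappa(t)\ge\lambda't$ on some interval $[0,t_0]$ with $t_0>0$. With $r=\lambda't_0/2$, it follows that $\min\{\lambda't,2r\}\le\kappa(t)$ for all $t$.

Fix $p,q$, and define
$$\Lambda(H)=-\lambda'\int_0^1\operatorname{sign}(\Delta(x))\,\bar H(x)\,dx.$$
Then $m+\Lambda$ is expected utility for a strictly increasing utility, and $\Lambda$ is $\lambda'$-Lipschitz for $d$. By Lemma 2(b), choose $N$ such that $m(G_i^i)-m(G_i^j)<r$ for all neighbors.

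Take neighbors $i,j$, let $F=G_i^i$ and $F'=G_i^j$, and set
$$V(H)=m(H)+\operatorname{median}\{-r,\ \Lambda(H)-\Lambda(F),\ r\}.$$
This is the median of three 1-monotone preferences, so it is 1-monotone. The function $V-m$ varies by at most $\min\{\lambda't,2r\}$ between lotteries at distance $t$. Hence $V\in\mathcal C_\kappa$, and incentive compatibility gives
$$\operatorname{median}\{-r,\ \Lambda(F')-\Lambda(F),\ r\}\le m(F)-m(F')<r.$$
Being less than $r$, the median is at least $\Lambda(F')-\Lambda(F)$. Thus $(m+\Lambda)(F')\le(m+\Lambda)(F)$ for all neighbors. Lemma 1 gives $\int\Delta\ge\lambda'\int|\Delta|$. Letting $\lambda'\uparrow\lambda$ yields (11).

Finally, let $\lambda<1$. In (10) we have $\Delta=(p-q)^2g$. Choose the negative part of $g$ small enough that $\int g\ge\lambda\int|g|$. The structure then satisfies (11) and is not 1-proper. ∎

### Proof of Theorem 5

The proof applies the envelope argument for proper scoring rules (Savage, 1971) to all utilities at once, in a direction that is a positive measure.

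Let $\nu=p-cq\ge0$, and extend $G_\mu^r$ linearly to measures $\mu$ in the span of $p$ and $q$. Each $G_\nu^r$ is a positive measure of mass $1-c$. For $0\le i\le N$, put $\mu_i=cq+\frac iN\nu$ and $r_i=\mu_i/\mu_i(\Omega)$. The belief $r_i$ lies on the segment from $r_0=q$ to $r_N=p$.

Let $H_i=G_{\mu_i}^{r_i}$. For $u$ in the separating set, the incentive constraints at $r_{i+1}$ and at $r_i$ give
$$\tfrac1N\langle u,G_\nu^{r_i}\rangle\le\langle u,H_{i+1}-H_i\rangle\le\tfrac1N\langle u,G_\nu^{r_{i+1}}\rangle.$$
Sum over $i<N$, and write $R_N=\frac1N\sum_{i<N}G_\nu^{r_i}$. Then
$$0\le\langle u,G_p^p-cG_q^q\rangle-\langle u,R_N\rangle\le\tfrac1N\langle u,G_\nu^p-G_\nu^q\rangle.$$
So $\langle u,R_N\rangle\to\langle u,G_p^p-cG_q^q\rangle$.

Each $R_N$ is positive with mass $1-c$. The convergence therefore extends to constants, to linear combinations and to uniform limits. It follows that $\langle f,G_p^p-cG_q^q\rangle\ge0$ for every compactly supported continuous $f\ge0$, which is (3).

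In case (i), the hypothesis holds for all ramps if $k=1$, and for all $e_x^2$ if $k=2$. Together with the constants, either family spans all compactly supported continuous piecewise linear functions, so it is separating.

In case (ii), consider a finite signed measure on $X$ that annihilates the given exponentials. Its Laplace transform is entire and vanishes on an interval, so the measure is zero. By the Hahn–Banach and Riesz theorems, the exponentials span a dense subspace of $C(X)$. ∎

### Proof of Corollary 1

Fix $p,q$ and $c\in(0,1)$. Choose $z$ such that $p'=cp+(1-c)\delta_z$ has the same mean as $q$. By Theorem 5,
$$cG_p^q+(1-c)G_{\delta_z}^q=G_{p'}^{p'}\ge cG_p^p.$$
Hence $G_p^q(B)\ge G_p^p(B)-(1-c)/c$ for every Borel set $B$. Letting $c\uparrow1$ gives $G_p^q\ge G_p^p$. Both are probability measures, so they are equal. ∎
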